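\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tA}{\mathbf{A}}
\newcommand{\tB}{\mathbf{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf Price Stability and Staked Value in Blockchain Tokenomics\\ with Limited Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kiayias, Lazos and Penna showed that a proof-of-stake system with two tokens can keep the price of its fee token constant, without buybacks, if it is told the exact service value of the next round. We determine how much of this information is needed. We use their model (symmetric equilibria, price-taking players, bounded positive service values, concave sharing schemes), extended with random shocks and with interest on unspent tokens.

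Given the set of possible scenarios, we construct a two-token mechanism that always has an equilibrium within an explicit price band. No narrower band can be guaranteed by a \emph{linear} mechanism, that is, one that pays users only interest, at a rate they cannot influence. Under proportional service sharing, each narrower band is also impossible for arbitrary mechanisms once there are enough users. In particular, for discount factor $\delta$, a constant price needs no lookahead when the service value stays in a known range of ratio at most $1/(1-\delta)$. If service values are bounded away from zero, an exact report of the previous price suffices to force every symmetric equilibrium into the band.

We also separate the two designs. In an environment with a rare crash, every single-token mechanism with $k$ rounds of lookahead, a constant price and no market operations supports a stake worth $O(k+1)$ rounds of peak fees. Two tokens support $\Omega(1/(1-\delta))$ rounds as $\delta\to1$, without lookahead.
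\end{abstract}

\section{Introduction}

In a proof-of-stake (PoS) blockchain, users buy tokens to pay for the service, and validators stake tokens and sell the rewards they earn. The protocol decides how many tokens exist. The market decides their price, and demand in that market moves with the value of the service. \citet{KLP} ask for a monetary policy that meets four requirements at once:
\begin{enumerate}
\item {\bf Viability.} Users keep paying fees and validators keep staking.
\item {\bf Decentralization and skin-in-the-game.} Several validators take part on equal terms, and their stake is valuable.
\item {\bf Stability.} The price of the fee token varies little.
\item {\bf Feasibility.} The system never buys tokens back, and balances do not explode.
\end{enumerate}
Their main positive result (Theorem~5 of the arXiv version) concerns systems with one token for fees and another for staking. It gives a symmetric equilibrium with a constant fee token price, provided that an oracle announces the next service value exactly. For a single token they derive a recursion for the rewards, which can grow exponentially, and they argue from it that such a system must see far into the future.

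This leaves two questions. How much does a two-token system have to know? And which limitation of the single token holds for all mechanisms, rather than for one family of reward rules?

\subsection{Main contributions}

We keep the players, utilities and sharing schemes of \citet{KLP}. As they do, we study symmetric equilibria of price-taking players. We let the service value be any bounded positive random process, and we require markets to clear without the system trading. We add one on-chain instrument, interest on unspent tokens, and use it as follows.
\begin{quote}
{\bf Buffered rewarding.} The system sets a target for the supply of fee tokens, which may exceed what users will spend. Unspent tokens earn the risk-free rate, as far as the next target allows. The rest of that target is paid to the validators.
\end{quote}
We call a mechanism \emph{linear} if all it pays a user is interest on her unspent balance, at a rate that her own actions do not affect. Validators may be paid in any way. The mechanisms of \citet{KLP} are linear, and so are ours.

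\begin{itemize}
\item \emph{Two-token equilibria.} Buffered rewarding has an equilibrium with price in $[1,\beta]$ and bounded balances whenever its bounded targets satisfy two inequalities (Theorem~\ref{th:two}). Targets given by the exact next service value yield the equilibrium of \citet{KLP}. If the service value stays in a known range of ratio $\Lambda\le 1/(1-\delta)$, where $\delta$ is the discount factor, a constant target yields a constant price and no oracle is needed. With daily rounds and a risk-free rate of $5\%$ a year, $1/(1-\delta)$ is about $7{,}500$.

\item \emph{The optimal price band.} Take two scenarios that the system cannot yet tell apart, and divide the next service value in one by the discounted sum of all future values in the other. Let $\beta^*$ be the supremum of these ratios, or $1$ if that is larger. Then $[1,\beta^*]$ is the narrowest band that a linear mechanism can guarantee. Under proportional service sharing, each narrower band is impossible for all mechanisms once there are enough users (Theorem~\ref{th:band}). For a known range and no lookahead, $\beta^*=\max\{1,(1-\delta)\Lambda\}$.

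\item \emph{All symmetric equilibria.} Suppose service values are bounded away from zero and the system is told the previous round's price. A variant of the mechanism then keeps the price within the band in every symmetric equilibrium. If reports are wrong by a factor of at most $\zeta$, each end of the band moves by a factor of at most $\zeta^2$ (Theorem~\ref{th:all}).

\item \emph{Single token equilibria.} In an environment with a rare crash, we bound the staked value of every single-token mechanism with lookahead $k$ and price in $[1,\beta]$ (Theorem~\ref{th:single}). For linear mechanisms and $k\ge1$, the bound is tight as the crash probability vanishes (Proposition~\ref{pr:single}). For fixed $k$ and $\beta$, two tokens without lookahead exceed the bound by a factor of order $1/(1-\delta)$ when $\Lambda=1/(1-\delta)$ and $\delta\to1$ (Corollary~\ref{cor:sep}).
\end{itemize}

The reason for the separation is that a token with a stable price must be covered by future fees in the \emph{worst} case. A separate staking token can absorb bad news through its price, so its value can reflect \emph{expected} future fees.

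\medskip
\noindent{\bf Related work.}
The closest work is \citet{KLP}, whose model builds on \citet{Hafner} and \citet{LW}. \citet{KLS} study optimal token supply in a related model and relate it to the Friedman rule. \citet{PS} find exact reserve thresholds for PoS security under random demand, with an exogenous token price. \citet{MF} study stablecoins that are backed by another coin.

Several of our ingredients come from monetary economics. Paying the market rate of interest on money goes back to \citet{Friedman}. \citet{SW} show that it can produce a continuum of equilibria, and \citet{Andolfatto} studies it in a Lagos--Wright economy without lump-sum taxes. Setting interest as a function of the price level is the Wicksellian rule of \citet{Woodford}; see also \citet{HR}. The bound of safe debt by worst-case discounted income is the natural debt limit of \citet{Aiyagari}. Computing one player's terms from the actions of the others is the yardstick idea of \citet{Shleifer}. The split into a stable coin and a residual share appears in \citet{Sams}, and \citet{DMV} show that the peg of such a coin is vulnerable to large demand shocks. Our contribution is to obtain matching bounds in the game of \citet{KLP}, where the system does not trade and finitely many players compete for service and rewards.

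\section{Model description and notation}\label{sec:model}

There are $m\ge2$ users and $n\ge2$ validators, with discount factor $\delta\in(0,1)$. Fees are paid in token $\tB$ and validators stake token $\tA$. In a \emph{single-token} system, $\tA$ is absent and validators stake $\tB$. The service value in round $t\ge1$ is $S_t$, and $g=g(n)>0$ is the decentralization factor. The following assumption is in force throughout.

\begin{assumption}\label{asm}
There is a constant $S_{\max}$ with $0<S_t\le S_{\max}$ for all $t$. The sharing schemes $s,r:[0,1]\to[0,\infty)$ are concave and differentiable on $(0,1)$, with $s'(1/m)>0$ and $r'(1/n)>0$.
\end{assumption}

Concavity gives $r(1/n)\ge r'(1/n)/n>0$. We put
\begin{gather*}
\kappa=g\,\frac{m-1}{m}\,s'(1/m),\qquad
\chi=\frac{g\,m\,s(1/m)}{\kappa},\qquad
\theta=\frac{(n-1)\,r'(1/n)}{n^2\,r(1/n)},\\
F_t=\delta\kappa S_t,\qquad \Phi_t=\sum_{j\ge0}\delta^jF_{t+j}.
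\end{gather*}
Here $F_t$ is the total fee of round $t$ in the constant price equilibria of \citet{KLP}, and $\Phi_t$ is the present value of these fees. For the proportional schemes $s(x)=r(x)=x$ we have $\chi=m/(m-1)$ and $\theta=(n-1)/n$.

\paragraph{Information.}
An \emph{environment} is a probability space with $\sigma$-fields $\cG_0\subseteq\cH_0\subseteq\cG_1\subseteq\cH_1\subseteq\cdots$, service values $S_t$ and oracle signals $o_t$. The players know $\cG_t$ in the first subround of round $t$ and $\cH_t$ in the second. Both $S_t$ and $o_t$ are $\cG_t$-measurable. \emph{Lookahead $k$} means that $o_t=(S_{t+1},\dots,S_{t+k})$. We write $\E_t=\E[\,\cdot\mid\cH_t]$. Relations between random variables are meant almost surely.

\paragraph{Subround I (pay and stake).}
Player $p$ enters round $t\ge1$ with holdings $A_{p,t},B_{p,t}\ge0$. User $i$ pays a $\cG_t$-measurable fee $u_{i,t}\in[0,B_{i,t}]$ and obtains service worth $gS_t\,s(u_{i,t}/u_t)$, where $u_t=\sum_iu_{i,t}$. The \emph{mechanism} then assigns new balances $\tilde A_{p,t},\tilde B_{p,t}\ge0$. These are arbitrary measurable functions of the holdings, fees, signals and service values up to round $t$, and of the prices up to round $t-1$. In particular, they are $\cG_t$-measurable. Round $0$ has no service, and the mechanism assigns the initial balances as a function of $o_0$.

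\paragraph{Subround II (buy or sell).}
Tokens $\tA$ and $\tB$ trade at nonnegative, integrable, $\cH_t$-measurable prices $P^A_t$ and $P_t$. Each player chooses her holdings for round $t+1$, which are bounded $\cH_t$-measurable random variables (the bound may depend on $t$). Their cost and her trading revenue are
\[
h_{p,t}=P^A_tA_{p,t+1}+P_tB_{p,t+1},\qquad
y_{p,t}=P^A_t\tilde A_{p,t}+P_t\tilde B_{p,t}-h_{p,t}.
\]
Her payoff $\pi_{p,t}$ is $y_{p,t}$ plus the worth of any service she obtains. In \citet{KLP} validators also pay a fixed cost in every round. That cost does not depend on their actions, so we omit it. The utility of $p$ is $\limsup_{K\to\infty}\E\sum_{t\le K}\delta^t\pi_{p,t}$.

\begin{definition}[equilibrium]\label{def:eq}
Prices, holdings and fees form an \emph{equilibrium} if:
\begin{enumerate}
\item Each player has $\E\sum_t\delta^t|\pi_{p,t}|<\infty$ and maximizes her utility, given the prices and the holdings and fees of the others.
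\item All users have the same holdings and pay the same positive fees. All validators have the same holdings, including a positive amount of the staking token.
\item Markets clear: $\sum_pA_{p,t+1}=\sum_p\tilde A_{p,t}$ and $\sum_pB_{p,t+1}=\sum_p\tilde B_{p,t}$ for all $t\ge0$.
\end{enumerate}
\end{definition}

Equilibria are thus always symmetric and viable. The last item is the tight no buyback condition of \citet{KLP}. As in their proofs, the holdings of the other players stay fixed when one player deviates.

We write $Q_t$ for the total amount of $\tB$ held on entering round $t$, and $U_t$ for the part held by users. The \emph{staked value} $W_t$ is the value, at the prices of round $t$, of the staking tokens that validators carry into round $t+1$. Finally, $\bar P_t=\E[P_t\mid\cG_t]$ and $x_+=\max\{x,0\}$.

\begin{definition}[linear mechanism]
A mechanism is \emph{linear} if, for every user $i$ and every $t\ge1$,
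\[
\tilde A_{i,t}=A_{i,t},\qquad \tilde B_{i,t}=\frac{\rho_{i,t}}{\delta}\,(B_{i,t}-u_{i,t}),
\]
where $\rho_{i,t}\ge0$ does not depend on the present or past holdings and fees of $i$.
\end{definition}

The factor $\rho_{i,t}=1$ pays the risk-free rate. The mechanisms of \citet{KLP} pay no interest, which corresponds to $\rho_{i,t}=\delta$.

\section{Single token mechanisms}\label{sec:single}

\subsection{Analysis of prices and supply}

The next two lemmas apply to both one and two tokens, and are proved in Appendix~\ref{app:lemmas}. The first confines the value of the token supply from both sides.

\begin{lemma}\label{le:nec}
In an equilibrium, let $M_t=\sum_ph_{p,t}$ be the value of all tokens, and let
\[
V_{p,t}=-h_{p,t}+\E_t\sum_{j\ge1}\delta^j\pi_{p,t+j}.
\]
\begin{enumerate}
\item[(a)] For any mechanism, $V_{p,t}\ge0$ and $M_t+\sum_pV_{p,t}=\chi\,\E_t\Phi_{t+1}$.
\item[(b)] For a linear mechanism, $M_t\le\E_t\Phi_{t+1}$.
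\item[(c)] For a linear mechanism, every user $i$ and every $t\ge1$,
\[
P_{t-1}U_t=\E_{t-1}\big[F_t+\rho_{i,t}\bar P_t(U_t-u_t)\big]\ge\E_{t-1}F_t .
\]
\end{enumerate}
\end{lemma}

The second lemma reduces the verification of an equilibrium to single rounds. For $t\ge1$, the \emph{gain} of player $p$ is
\[
z_{p,t}=-h_{p,t-1}+\delta(\pi_{p,t}+h_{p,t}).
\]
This is the discounted worth of her service and new balances, less the cost of the holdings she brought into the round.

\begin{lemma}\label{le:suf}
Consider a linear mechanism, and uniformly bounded prices, holdings and fees that satisfy Items 2 and 3 of Definition~\ref{def:eq}. Suppose users hold no $\tA$ and have a common factor $\rho_t$. Put $\mu_t=F_t/u_t$. The profile is an equilibrium if, for every $t\ge1$:
\begin{enumerate}
\item[(i)] $P_{t-1}=\E_{t-1}\mu_t$ and, if $\tA$ is present, $P^A_{t-1}\ge\delta\,\E_{t-1}P^A_t$;
\item[(ii)] $\mu_t\ge\rho_t\bar P_t$, with equality where $u_t<U_t$;
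\item[(iii)] no deviation by a validator $j$ increases $\E_{t-1}z_{j,t}$.
\end{enumerate}
\end{lemma}

\subsection{The implications of no buybacks for the stake}

Fix $S_{\min}\in(0,S_{\max}]$. Put $\Lambda=S_{\max}/S_{\min}$, $F_{\max}=\delta\kappa S_{\max}$ and $F_{\min}=\delta\kappa S_{\min}$.

\begin{definition}[crash environment]
For $k\ge0$ and $\eps\in(0,1)$, the environment $\cE(k,\eps)$ has a random time $T$ with $\Pr[T=t]=\eps2^{-t-1}$ for $t\ge0$ and $\Pr[T=\infty]=1-\eps$. The service value is $S_t=S_{\max}$ for $t\le T+k$ and $S_t=S_{\min}$ afterwards. The field $\cG_0$ is trivial, and $\cH_t=\cG_{t+1}$ is generated by the events $\{T=\tau\}$ with $\tau\le t$. The oracle has lookahead $k$.
\end{definition}

The signal $o_t$ is $\cG_t$-measurable, since on $\{T\ge t\}$ all its entries equal $S_{\max}$. On $\{T=t\}$ we have $\Phi_{t+1}=N_kF_{\max}$, where
\[
N_k=\frac{1-\delta^k+\delta^k/\Lambda}{1-\delta}\ \le\ N_\infty=\frac1{1-\delta}.
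\]

\begin{theorem}\label{th:single}
Consider any single-token mechanism, and any equilibrium in $\cE(k,\eps)$ with $1\le P_t\le\beta$ for all $t$. On the event $\{T>t\}$,
\[
W_t\le\chi\beta N_kF_{\max}.
\]
If the mechanism is linear, then on the same event
\[
W_t\le\big(\min\{\beta N_k,N_\infty\}-1\big)F_{\max}.
\]
\end{theorem}

\begin{proof}
By market clearing, $Q_{t+1}$ is $\cG_t$-measurable. It therefore takes a single value $Q$ on the atom $\{T\ge t\}$. The event $\{T=t\}$ has positive probability, and on it $Q\le P_tQ=M_t$. Lemma~\ref{le:nec}(a) gives $Q\le\chi N_kF_{\max}$. On $\{T>t\}$ we have $W_t\le\beta Q$, which proves the first bound.

For a linear mechanism, Lemma~\ref{le:nec}(b) gives $Q\le N_kF_{\max}$ in the same way, and it also gives $M_t\le N_\infty F_{\max}$ everywhere. Hence $M_t\le\min\{\beta N_k,N_\infty\}F_{\max}$ on $\{T>t\}$. On that event $P_tU_{t+1}\ge F_{\max}$ by Lemma~\ref{le:nec}(c), and $W_t=M_t-P_tU_{t+1}$.
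\end{proof}

The bound holds however unlikely the crash is, and even if the mechanism is designed for this environment.

\begin{remark}[sales by the system]
\citet{KLP} also allow a single-token system to sell tokens. Total trading revenue is then at most zero, so Lemma~\ref{le:nec}(a) holds with $\le$ in place of the equality, and (b) is unchanged. Suppose the mechanism is linear and never reduces a validator's balance, as is true of theirs. The stake entering round $t+1$ is then at most $\sum_p\tilde B_{p,t+1}$. This sum is constant on $\{T>t\}$, and evaluating it on $\{T=t+1\}$ bounds it by $N_kF_{\max}$. So $W_t\le\beta N_kF_{\max}$ on $\{T>t\}$ in this case too.
\end{remark}

\subsection{A policy that attains the bound}

Let $k\ge1$. Take as the supply target the worst-case present value of fees,
\[
q_{t+1}=\sum_{j=1}^{k}\delta^{j-1}F_{t+j}+\frac{\delta^kF_{\min}}{1-\delta}.
\]
Initially the validators share $q_1$ tokens equally. In round $t$ the fees are burned and every remaining balance is multiplied by $1/\delta$. Each validator then receives the flat reward $\frac1n\big(q_{t+1}-(q_t-u_t)/\delta\big)_+$.

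\begin{proposition}\label{pr:single}
In every environment with lookahead $k\ge1$ and values in $[S_{\min},S_{\max}]$, this linear single-token mechanism has an equilibrium with $P_t=1$ and $Q_t=q_t$ for all $t$. In $\cE(k,\eps)$, for each $\beta\ge1$, it has an equilibrium with $1\le P_t\le\beta$ and
\[
W_t\ge\big((1-\eps)\min\{\beta N_k,N_\infty\}-1\big)F_{\max}\quad\text{on }\{T>t\}.
\]
\end{proposition}

\begin{proof}
For the first claim let $P_t=1$. For the second, let $\beta'=\min\{\beta,N_\infty/N_k\}$ and
\[
P_t=1+(\beta'-1)\Pr[T=\infty\mid\cH_t].
\]
In both cases $\bar P_t=P_{t-1}$. Users hold and spend $u_t=F_t/P_{t-1}$ in total, which is $\cH_{t-1}$-measurable because $k\ge1$. Validators hold $q_t-u_t\ge q_t-F_t>0$ in total.

Markets clear if $q_t-u_t\le\delta q_{t+1}$. Where $P_{t-1}=1$, this follows from
\[
F_t+\delta q_{t+1}-q_t=\delta^k(F_{t+k}-F_{\min})\ge0 .
\]
Where $P_{t-1}>1$ we have $T\ge t$. Then $q_t=q_{t+1}=N_kF_{\max}$ and $u_t\ge F_{\max}/\beta'\ge(1-\delta)q_t$, as required.

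Conditions (i) and (ii) of Lemma~\ref{le:suf} hold because $\rho_t=1$ and $\mu_t=P_{t-1}=\bar P_t$. A validator's expected gain does not depend on her holdings, since $P_t$ is a martingale and her reward is flat. This gives (iii). Finally, $W_t=P_tq_{t+1}-F_{t+1}$, and in the second case $P_t\ge(1-\eps)\beta'$ on $\{T>t\}$.
\end{proof}

So with interest, flat rewards and a known lower bound on the service value, a single token needs only one round of lookahead to combine a constant price with bounded balances. The limitation that no mechanism removes is the value of the stake. Flat rewards rely on the fixed set of validators in the model, and we use them only to show that Theorem~\ref{th:single} is tight.

\section{Two-token mechanisms}\label{sec:two}

\subsection{Buffered rewarding}

A \emph{schedule} is a uniformly bounded sequence of positive targets $q_1,q_2,\dots$, where $q_{t+1}$ is a measurable function of $S_1,\dots,S_t$ and $o_0,\dots,o_t$. For $\beta\ge1$, it is \emph{$\beta$-admissible} in an environment if
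\begin{equation}\label{eq:adm}
F_t/\beta\ \le\ q_t\ \le\ F_t+\delta q_{t+1}\qquad\text{for all }t\ge1 .
\end{equation}
Given a schedule, define
\begin{equation}\label{eq:psi}
\psi_t(x)=\min\Big\{1,\ \frac{\delta q_{t+1}}{(q_t-x)_+}\Big\},
\end{equation}
where the fraction is $+\infty$ if $x\ge q_t$. Initially each validator receives $1/n$ units of $\tA$ and $q_1/n$ units of $\tB$. The mechanism never changes a balance of $\tA$ afterwards. In round $t\ge1$ it acts as follows.
\begin{enumerate}
\item It burns the fees.
\item It multiplies the unspent $\tB$ of user $i$ by $\frac1\delta\psi_t\big(\frac{m}{m-1}\sum_{l\ne i}u_{l,t}\big)$, and the $\tB$ of each validator by $\frac1\delta\psi_t(u_t)$. Let $C_t$ be the sum of the resulting balances.
\item It sets the reward $R_t=(q_{t+1}-C_t)_+$. A validator with a fraction $x$ of the validators' $\tA$ receives $R_t\,r(x)/(n\,r(1/n))$ units of $\tB$.
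\end{enumerate}
A user's rate is computed from the fees of the other users, so the mechanism is linear. In any profile satisfying Items 2 and 3 of Definition~\ref{def:eq}, all players have the factor $\rho_t=\psi_t(u_t)$. If $Q_t=q_t$, then $C_t=\rho_t(q_t-u_t)/\delta\le q_{t+1}$ and exactly $R_t$ is paid out. By induction,
\begin{equation}\label{eq:supply}
Q_t=q_t\qquad\text{and}\qquad \delta R_t=\delta q_{t+1}-\rho_t(q_t-u_t)\qquad\text{for all }t\ge1 .
\end{equation}

We will use one consequence of Assumption~\ref{asm}. For $(f,N)\in\{(s,m),(r,n)\}$, $w>0$ and $x\ge0$,
\begin{equation}\label{eq:tangent}
f\Big(\frac{x}{x+w(N-1)/N}\Big)\le f(1/N)+f'(1/N)\,\frac{N-1}{Nw}\Big(x-\frac wN\Big),
\end{equation}
with equality at $x=w/N$. To see this, bound $f$ by its tangent at $1/N$, which has positive slope. Then bound the concave inner function by its tangent at $w/N$.

\begin{theorem}\label{th:two}
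In every environment in which the schedule is $\beta$-admissible, buffered rewarding has an equilibrium with
\[
1\le P_t\le\beta\qquad\text{and}\qquad W_t=\theta\,\big(\E_t\Phi_{t+1}-P_tq_{t+1}\big)\ge0\qquad\text{for all }t\ge0 .
\]
In it, the supply of $\tA$ is constant and the supply of $\tB$ follows the schedule.
\end{theorem}

\begin{proof}
\emph{The price of $\tB$.} Define the $\cG_t$-measurable random function
\[
\phi_t(p)=\max\Big\{\frac{F_t}{q_t},\ \min\Big\{p,\ \frac{F_t+\delta q_{t+1}p}{q_t}\Big\}\Big\}.
\]
It is continuous and nondecreasing, and by \eqref{eq:adm} it maps $[1,\beta]$ into itself. Consider the system
\begin{equation}\label{eq:fix}
P_{t-1}=\E_{t-1}\,\phi_t(\bar P_t),\qquad t\ge1 .
\end{equation}
Its right-hand side is a monotone operator on $(\cH_t)$-adapted processes with values in $[1,\beta]$. The iterates starting from the constant process $1$ are nondecreasing. By dominated convergence their limit solves \eqref{eq:fix}. We take this limit as the price.

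\emph{Holdings and fees.} Each user holds $q_t/m$ units of $\tB$ and no $\tA$. Each validator holds $1/n$ units of $\tA$ and no $\tB$. Put $\mu_t=\phi_t(\bar P_t)$, and let each user pay $u_t/m$, where $u_t=F_t/\mu_t\in(0,q_t]$. Markets clear by the computation that gave \eqref{eq:supply}.

We check condition (ii) of Lemma~\ref{le:suf}. Let $a=F_t/q_t$ and $b=(F_t+\delta q_{t+1}\bar P_t)/q_t$, so that $a<b$.
\begin{itemize}
\item If $\bar P_t\le a$, then $\mu_t=a\ge\bar P_t$, $u_t=q_t$ and $\rho_t=1$.
\item If $a<\bar P_t\le b$, then $\mu_t=\bar P_t$. The inequality $\bar P_t\le b$ says that $q_t-u_t\le\delta q_{t+1}$, so $\rho_t=1$.
\item If $\bar P_t>b$, then $\mu_t=b$ and $q_t-u_t=\delta q_{t+1}\bar P_t/b$. So $\rho_t=b/\bar P_t$.
\end{itemize}
Condition (ii) holds in all three cases.

\emph{The price of $\tA$.} With $R_t$ given by \eqref{eq:supply}, set
\[
P^A_t=\theta\,\E_t\sum_{j\ge1}\delta^jP_{t+j}R_{t+j}.
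\]
This is nonnegative and bounded, and $P^A_{t-1}=\delta\,\E_{t-1}[P^A_t+\theta P_tR_t]$. Together with \eqref{eq:fix}, this gives condition (i).

\emph{Validators.} Suppose a validator enters round $t$ with holdings $(A,B)$. She does not affect $\rho_t$, and holding $B>0$ can only lower the total reward. By \eqref{eq:tangent} with $w=1$, her share of the reward is at most $1/n+\theta(A-1/n)$. Hence
\begin{align*}
\E_{t-1}z_{j,t}\ \le\ & A\,\big(\delta\,\E_{t-1}P^A_t-P^A_{t-1}\big)+B\,\big(\E_{t-1}[\rho_t\bar P_t]-P_{t-1}\big)\\
&+\delta\,\E_{t-1}[P_tR_t]\Big(\frac1n+\theta\Big(A-\frac1n\Big)\Big).
\end{align*}
The terms in $A$ cancel, and the coefficient of $B$ is at most zero by (i) and (ii). So the expected gain is at most $\frac{1-\theta}{n}\,\delta\,\E_{t-1}[P_tR_t]$, which the holdings $(1/n,0)$ attain. This is condition (iii), and the profile is an equilibrium.

\emph{The staked value.} By \eqref{eq:supply} and (ii), $\delta\bar P_tR_t=\delta\bar P_tq_{t+1}-\mu_tq_t+F_t$. Therefore
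\[
\delta\,\E_{t-1}[P_tR_t]=\delta\,\E_{t-1}[P_tq_{t+1}]-P_{t-1}q_t+\E_{t-1}F_t .
\]
Since prices and targets are bounded, the series for $P^A_t$ telescopes to $\theta(\E_t\Phi_{t+1}-P_tq_{t+1})$. The supply of $\tA$ is $1$, so $W_t=P^A_t$.
\end{proof}

\begin{example}[exact lookahead]
With lookahead $1$, the schedule $q_t=F_t$ is $1$-admissible. Users then spend all their tokens, no interest is paid, and $R_t=F_{t+1}$. This is the equilibrium of \citet[Theorem~5]{KLP}, now for random service values as well.
\end{example}

\begin{example}[past values only]
Suppose consecutive service values differ by a factor of at most $\lambda\ge1$, starting from a known value $S_0$. The schedule $q_{t+1}=\lambda F_t$ satisfies $F_t\le q_t\le\lambda^2F_t$, so it is $1$-admissible if $\lambda^2\le1+\delta\lambda$. For $\delta\ge0.975$ this allows $\lambda=1.6$. The price is then constant without lookahead, even if the service value tends to zero.
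\end{example}

\begin{remark}[the cost of the buffer]
The validators' total expected discounted revenue is $\E[P_0q_1+W_0/\theta]=\E\Phi_1$ for every admissible schedule. The buffer changes only when they are paid. The reward of an individual round can be zero, and $W_t$ is zero when the fee tokens are worth all of $\E_t\Phi_{t+1}$. By Lemma~\ref{le:nec}(b), every linear two-token mechanism has $W_t\le\E_t\Phi_{t+1}-P_tQ_{t+1}$, and buffered rewarding attains a fraction $\theta$ of this bound.
\end{remark}

\subsection{The optimal price band}

A \emph{scenario} is a pair of sequences $\omega=((S_t)_{t\ge1},(o_t)_{t\ge0})$. A set $\cC$ of scenarios describes what the designer knows about the service value and about the oracle. Two scenarios \emph{agree through $t$} if they have the same $S_1,\dots,S_t$ and $o_0,\dots,o_t$.

For $\omega\in\cC$, let $D_{t+1}(\omega)$ be the supremum of $S_{t+1}(\omega')$ over all $\omega'\in\cC$ that agree with $\omega$ through $t$. We assume that it is a measurable function of the common history. Define
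\[
\beta^*(\cC)=\max\Big\{1,\ \sup_{\omega\in\cC,\ t\ge1}\ \frac{D_t(\omega)}{\sum_{j\ge0}\delta^jS_{t+j}(\omega)}\Big\}.
\]
A mechanism \emph{guarantees $\beta$ on $\cC$} if, in every environment whose scenarios lie in $\cC$, it has an equilibrium with $1\le P_t\le\beta$ for all $t$.

\begin{theorem}\label{th:band}
Let $1\le\beta<\infty$.
\begin{enumerate}
\item[(a)] If $\beta\ge\beta^*(\cC)$, buffered rewarding with a suitable schedule guarantees $\beta$ on $\cC$.
\item[(b)] If $\beta<\beta^*(\cC)$, no linear mechanism guarantees $\beta$ on $\cC$.
\item[(c)] If $\beta<\beta^*(\cC)$ and $s(x)=x$, there is $m_0=m_0(\cC,\beta,\delta)$ such that, for $m\ge m_0$, no mechanism guarantees $\beta$ on $\cC$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $q_1=\delta\kappa D_1/\beta$ and
\[
q_{t+1}=\max\big\{\delta\kappa D_{t+1}/\beta,\ (q_t-F_t)/\delta\big\}.
\]
Both inequalities in \eqref{eq:adm} hold by construction. By hypothesis $\delta\kappa D_t/\beta\le\Phi_t$. Also, $q_t\le\Phi_t$ implies $(q_t-F_t)/\delta\le\Phi_{t+1}$. By induction $q_t\le\Phi_t\le F_{\max}/(1-\delta)$, so the targets are bounded and Theorem~\ref{th:two} applies.

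(b) There are $t\ge0$ and scenarios $\omega,\omega'\in\cC$ that agree through $t$ and satisfy
\begin{equation}\label{eq:pair}
F_{t+1}(\omega')>\beta\,\Phi_{t+1}(\omega).
\end{equation}
Consider the environment that picks one of them by a fair coin, with $\cG_t$ trivial and the coin revealed in $\cH_t$. Suppose it has an equilibrium with prices in $[1,\beta]$. By market clearing, $Q_{t+1}$ has the same value $Q$ in both scenarios. In $\omega$, Lemma~\ref{le:nec}(b) gives $Q\le M_t\le\Phi_{t+1}(\omega)$. In $\omega'$, Lemma~\ref{le:nec}(c) gives $\beta Q\ge F_{t+1}(\omega')$. This contradicts \eqref{eq:pair}.

(c) Condition \eqref{eq:pair} does not depend on $m$, so we can use the same environment for every $m$. Again suppose there is an equilibrium with prices in $[1,\beta]$. Let $Z$ and $Z'$ be the values of $\sum_{j\ge0}\delta^jS_{t+1+j}$ in $\omega$ and $\omega'$, and let $S'=S_{t+1}(\omega')$. Then $S'>\beta Z$. Since $\chi\kappa=g$, Lemma~\ref{le:nec}(a) gives $Q\le\delta gZ$ in $\omega$, and $\sum_iV_{i,t}\le\delta gZ'$ in $\omega'$, where $i$ ranges over the users.

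In $\omega'$, a user can hold just $x$ units of $\tB$, spend them in round $t+1$, and hold nothing afterwards. The other users pay at most $Q$ in that round, and her payoffs from trading are nonnegative from then on. Hence
\[
V_{i,t}\ \ge\ \max_{x\ge0}\Big(\delta gS'\frac{x}{x+Q}-\beta x\Big)=\Big(\sqrt{\delta gS'}-\sqrt{\beta Q}\Big)_+^2\ \ge\ \delta g\big(\sqrt{S'}-\sqrt{\beta Z}\big)^2 .
\]
Summing over the users gives $m(\sqrt{S'}-\sqrt{\beta Z})^2\le Z'$, which fails for all large $m$.
\end{proof}

In these lower bounds the players themselves learn of the shock only after the supply is fixed. A mechanism therefore cannot avoid them by eliciting forecasts from the players.

\begin{corollary}[no oracle]\label{cor:range}
Let $\cC$ consist of all sequences in $[S_{\min},S_{\max}]$, with no signals. Then
\[
\beta^*(\cC)=\max\{1,(1-\delta)\Lambda\}.
\]
The constant schedule $q_t=F_{\max}/\beta^*(\cC)$ guarantees this band, with $W_t\ge\theta(\E_t\Phi_{t+1}-F_{\max})$.
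\end{corollary}

\begin{proof}
Here $D_t=S_{\max}$, and the least discounted sum is $S_{\min}/(1-\delta)$. The constant schedule satisfies \eqref{eq:adm} because $(1-\delta)q_t\le F_{\min}$. Apply Theorem~\ref{th:two} and note that $P_tq_{t+1}\le F_{\max}$.
\end{proof}

\subsection{Single token versus two tokens}

\begin{corollary}\label{cor:sep}
Let $\Lambda=1/(1-\delta)$, $k\ge0$ and $\beta\ge1$. In $\cE(k,\eps)$ the following hold on $\{T>t\}$, an event of probability at least $1-\eps$.
\begin{enumerate}
\item For every single-token mechanism, every equilibrium with prices in $[1,\beta]$ has
\[
W_t\le\chi\beta(k+1)F_{\max}.
\]
\item Buffered rewarding with $q_t=F_{\max}$, which ignores the oracle, has an equilibrium with constant price and
\[
W_t\ge\theta\Big(\frac{1-\eps}{1-\delta}-1\Big)F_{\max}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Here $N_k=1+\delta+\dots+\delta^k\le k+1$, and $\E_t\Phi_{t+1}\ge(1-\eps)F_{\max}/(1-\delta)$ on $\{T>t\}$. Apply Theorem~\ref{th:single} and Corollary~\ref{cor:range}.
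\end{proof}

\subsection{Stable prices in every equilibrium}

Theorem~\ref{th:two}, like the theorem of \citet{KLP} that it extends, asserts the existence of an equilibrium. There can be others, since every positive bounded solution of \eqref{eq:fix} yields one. A report of the past price removes those that leave the band.

Suppose that in round $t\ge1$ the mechanism receives a report $\xi_tP_{t-1}$. The error $\xi_t$ is $\cG_t$-measurable and lies in $[1/\zeta,\zeta]$ for a known $\zeta\ge1$. Fix any $\Gamma>1$, and replace the number $1$ in \eqref{eq:psi} by
\[
\gamma_t=\begin{cases}
\Gamma&\text{if the report is below }1/\zeta,\\
1/\Gamma&\text{if the report is above }\beta\zeta,\\
1&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{th:all}
Suppose $S_t\ge S_{\min}>0$ for all $t$ and the schedule is $\beta$-admissible. The equilibrium of Theorem~\ref{th:two} is an equilibrium of the modified mechanism. Moreover, every equilibrium of the modified mechanism, in the sense of Definition~\ref{def:eq}, satisfies
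\[
\zeta^{-2}\le P_t\le\beta\zeta^2\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:all}. For $\beta=\zeta=1$, the price equals $1$ in every equilibrium. Mechanisms in our model may already use past prices, so by Theorem~\ref{th:band}(b) such reports do not allow a linear mechanism to guarantee a band narrower than $\beta^*$.

\section{Conclusions and research directions}

Once unspent tokens can earn interest, a two-token system no longer needs an exact forecast. For linear mechanisms, a constant price can be guaranteed exactly when the largest fee that could come next never exceeds the smallest present value of fees that could follow. The advantage of a second token is that the value of the stake can follow expected fees, whereas in a single-token system with a stable price it is limited by worst-case fees.

Three questions remain. We do not know the optimal band for nonlinear mechanisms with few users. Our results concern symmetric equilibria among fixed sets of identical players, and it would be useful to allow entry and different costs. Finally, buffered rewarding uses the discount factor, and we do not know how well price reports can compensate for an error in it.

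\appendix

\section{Postponed Proofs}

Throughout, let $\sigma(\lambda)=s\big(\lambda/(\lambda+m-1)\big)$. This is the service share of a user who multiplies her fee by $\lambda$ in a symmetric profile. Its derivative at $1$ is $\sigma'(1)=\kappa/(gm)$.

\subsection{Proofs of Section~\ref{sec:single}}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{le:nec}}

(a) Fix an event $E\in\cH_t$, and let player $p$ hold nothing after round $t$ on $E$. On that event she saves $h_{p,t}$ in round $t$, and all her later payoffs are nonnegative. This deviation is not profitable, so $\E[\mathbf 1_EV_{p,t}]\ge0$. Since $E$ is arbitrary, $V_{p,t}\ge0$.

By market clearing, trading revenues sum to zero in each round. Hence $\sum_p\pi_{p,\tau}=g\,m\,s(1/m)S_\tau=\chi F_\tau/\delta$ for $\tau\ge1$. Summing the definition of $V_{p,t}$ over $p$ gives the identity.

(b) Fix $E\in\cH_t$ and $\lambda>0$. On $E$, let user $i$ multiply her holdings and fees in all rounds after $t$ by $\lambda$. By linearity, her balances in those rounds are multiplied by $\lambda$ too. So is the integrable random variable
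\[
Y=-h_{i,t}+\sum_{j\ge1}\delta^jy_{i,t+j}.
\]
Her utility changes by
\[
\delta^t\,\E\Big[\mathbf 1_E\Big((\lambda-1)Y+\big(\sigma(\lambda)-\sigma(1)\big)\frac g\kappa\,\Phi_{t+1}\Big)\Big].
\]
This is maximized at $\lambda=1$, so its derivative vanishes there. Since $E$ is arbitrary, $\E_tY=-\E_t\Phi_{t+1}/m$. Her expected discounted service is $\chi\,\E_t\Phi_{t+1}/m$, so $V_{i,t}=(\chi-1)\E_t\Phi_{t+1}/m$. Substitute this into (a) for all $m$ users, and use $V_{j,t}\ge0$ for the validators.

(c) Fix $E\in\cH_{t-1}$. On $E$, let user $i$ multiply only $B_{i,t}$ and $u_{i,t}$ by $\lambda$. Her utility changes by
\[
\delta^{t-1}\,\E\Big[\mathbf 1_E\Big(\frac{\lambda-1}{m}\big(\rho_{i,t}P_t(U_t-u_t)-P_{t-1}U_t\big)+\big(\sigma(\lambda)-\sigma(1)\big)\delta gS_t\Big)\Big].
\]
The derivative vanishes at $\lambda=1$, and $\sigma'(1)\,\delta gS_t=F_t/m$. Since $\rho_{i,t}(U_t-u_t)$ is $\cG_t$-measurable, we may replace $P_t$ by $\bar P_t$. This gives the identity. The inequality holds because $u_t\le U_t$. \qed

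\subsubsection{Proof of Lemma~\ref{le:suf}}

For any strategy of player $p$,
\[
\sum_{t=0}^K\delta^t\pi_{p,t}=P^A_0\tilde A_{p,0}+P_0\tilde B_{p,0}+\sum_{t=1}^K\delta^{t-1}z_{p,t}-\delta^Kh_{p,K}.
\]
The value of the initial balances does not depend on the strategy, and $h_{p,K}\ge0$. Under the given strategy all payoffs are uniformly bounded and $\delta^Kh_{p,K}\to0$ uniformly. So it suffices to show that no deviation increases $\E_{t-1}z_{p,t}$ for any $t$. For validators this is condition (iii).

Suppose a user enters round $t$ with holdings $(A,B)$ and pays $x\le B$. By linearity her factor is still $\rho_t$. By \eqref{eq:tangent} with $w=u_t$, her service multiplied by $\delta$ is at most
\[
\delta gS_t\,s(1/m)+\mu_t(x-u_t/m).
\]
By (ii), $\rho_t\bar P_t(B-x)\le\mu_t(B-x)$. Adding these bounds eliminates $x$ and gives
\[
\E_{t-1}z_{i,t}\le\E_{t-1}\Big[\delta gS_t\,s(1/m)-\frac{F_t}m\Big]+B\big(\E_{t-1}\mu_t-P_{t-1}\big)+A\big(\delta\,\E_{t-1}P^A_t-P^A_{t-1}\big).
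\]
By (i), the second term is zero and the third is at most zero. The given strategy has $A=0$, $B=U_t/m$ and $x=u_t/m$, and for it every inequality above is an equality. \qed

\subsection{Proof of Theorem~\ref{th:all}}\label{app:all}

If prices lie in $[1,\beta]$, all reports lie in $[1/\zeta,\beta\zeta]$ and $\gamma_t=1$. Deviations do not change prices, so the equilibrium of Theorem~\ref{th:two} persists.

Now take any equilibrium. The modified mechanism is linear, and \eqref{eq:supply} still holds with $\rho_t=\psi_t(u_t)\le\gamma_t$. Put $\mu_t=F_t/u_t$.

\paragraph{Step 1: necessary conditions.} We claim that
\begin{equation}\label{eq:foc}
P_{t-1}=\E_{t-1}\mu_t,\qquad \mu_t\ge\rho_t\bar P_t,\qquad \mu_t=\rho_t\bar P_t\ \text{ on }\{u_t<q_t\}.
\end{equation}
Let a user multiply only her fee in round $t$ by $\lambda$, on an event $E\in\cG_t$. The derivative of her utility at $\lambda=1$ is
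\[
\frac{\delta^{t-1}}m\,\E\big[\mathbf 1_E\,(F_t-\rho_t\bar P_tu_t)\big].
\]
Values $\lambda\in(0,1)$ are always feasible, so $\mu_t\ge\rho_t\bar P_t$. If $E\subseteq\{(1+\eta)u_t\le U_t\}$ for some $\eta>0$, values slightly above $1$ are feasible too. Letting $\eta\to0$ gives equality on $\{u_t<U_t\}$. Lemma~\ref{le:nec}(c) now reads $P_{t-1}U_t=\E_{t-1}[\mu_tU_t]$. Since $U_t$ is positive and $\cH_{t-1}$-measurable, $P_{t-1}=\E_{t-1}\mu_t$.

On $\{U_t<q_t\}$ each validator holds some $\tB$. She can choose $B_{j,t}=0$ instead on any $\cH_{t-1}$-measurable part of this event, and doing so does not lower her reward. Hence $P_{t-1}\le\E_{t-1}[\rho_t\bar P_t]$ there. Combined with $P_{t-1}=\E_{t-1}\mu_t$ and $\mu_t\ge\rho_t\bar P_t$, this forces $\mu_t=\rho_t\bar P_t$ on $\{U_t<q_t\}$. The claim follows, because $u_t<q_t$ implies $u_t<U_t$ or $U_t<q_t$.

\paragraph{Step 2: the upper bound.}
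Let $\overline p=\sup_t\operatorname{ess\,sup}P_t$. It is finite, by Lemma~\ref{le:nec}(b) and $q_t\ge F_{\min}/\beta$. By \eqref{eq:foc}, either $\mu_t=F_t/q_t\le\beta$ or $\mu_t=\rho_t\bar P_t\le\gamma_t\overline p$. On $\{P_{t-1}>\beta\zeta^2\}$ we have $\gamma_t=1/\Gamma$, and so $P_{t-1}\le\max\{\beta,\overline p/\Gamma\}$. It follows that $\overline p\le\max\{\beta\zeta^2,\overline p/\Gamma\}$. Since $\Gamma>1$, we get $\overline p\le\beta\zeta^2$.

\paragraph{Step 3: the lower bound.}
The schedule is bounded, so there is a constant $c>0$ with $F_t/q_t\ge c$ for all $t$. Let $\underline p=\inf_t\operatorname{ess\,inf}P_t$. Since $\mu_t\ge F_t/q_t$, we have $\underline p\ge c$. Suppose that $\underline p<\zeta^{-2}$; in particular $\underline p<1$.

On $\{P_{t-1}<\zeta^{-2}\}$ we have $\gamma_t=\Gamma$. Where $\rho_t=\Gamma$, \eqref{eq:foc} gives $\mu_t\ge\Gamma\underline p$. Where $\rho_t<\Gamma$, we have $u_t<q_t$ and $\rho_t(q_t-u_t)=\delta q_{t+1}$. Then \eqref{eq:foc} and \eqref{eq:adm} give
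\[
\mu_tq_t=F_t+\delta q_{t+1}\bar P_t\ \ge\ F_t+\delta q_{t+1}\,\underline p\ \ge\ F_t+(q_t-F_t)\,\underline p,
\]
so $\mu_t\ge\underline p+(1-\underline p)c$. Using $P_{t-1}=\E_{t-1}\mu_t$, we conclude that every price is at least
\[
\min\big\{\zeta^{-2},\ \Gamma\underline p,\ \underline p+(1-\underline p)c\big\}>\underline p .
\]
This contradicts the definition of $\underline p$. Hence $\underline p\ge\zeta^{-2}$. \qed

\end{document}
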